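# Temporal Difference Learning of Gittins Indices With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins index solves discounted Markovian bandit problems, but computing it requires an enumeration of each arm's states. Existing learning guarantees for general arms are tabular, or approximate a separate value function for every state or every level of the index. We give a temporal difference method that approximates *only the index* and converges with arbitrary linear features. It rests on a Bellman operator for the index, which we show to be a contraction in the mean-square norm of every discounted occupancy measure. With $d$ features, approximation error $\epsilon$, discount factor $\gamma$ and $K$ episodes, a second-order version has mean-squared error $O(\epsilon^2/(1-\gamma))+\tilde O(d/K)$. Both terms are unimprovable up to constants and a logarithm. The analysis extends to data from a single trajectory and to the performance of the resulting index policy.

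## 1 Introduction

Gittins and Jones (1974) showed that a discounted bandit problem with Markovian arms is solved by assigning a number to each state and always pulling the arm whose number is largest. This index underlies optimal rules for scheduling, search and sequential experimentation. It removes the exponential dependence on the number of arms, but not the dependence on the size of one arm. When the state is a customer history or a posterior distribution, the index cannot be tabulated.

For value functions, the usual remedy is temporal difference learning (TD) with linear features. The index has had no comparable theory. Its value at each state is defined by an optimal stopping problem specific to that state, so learning algorithms have worked through a whole family of value functions. Is there a convergent incremental method that stores only an approximation to the index? What does it find when the features are imperfect, and how much data does it need? This paper answers these questions.

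### 1.1 Contributions

Write $H=1/(1-\gamma)$, and let $\epsilon$ be the root-mean-square error of the best linear approximation to the index.

- *A contraction for the index:* The index is the fixed point of an operator that contracts with modulus $\sqrt\gamma$ in the norm of every discounted occupancy measure. The projected equation has a unique solution, whose error is at most $\sqrt H\,\epsilon$. This constant is attained.
- *Finite time bounds:* The associated TD method costs $O(d)$ operations per transition, plus a projection per episode. Its mean-squared error is at most $H\epsilon^2+O(1/\sqrt K)$. A second-order version achieves $9H\epsilon^2+\tilde O(d/K)$. Neither statistical term depends on the discount factor, the number of states or the conditioning of the features.
- *Guarantees for control:* The learned index yields a near-optimal policy for the multi-armed problem, with no coverage assumption.
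- *Matching lower bounds:* The rate $d/K$ is necessary. No learner whose number of episodes is independent of the number of states can reduce the coefficient of $\epsilon^2$ below $H/4$.

### 1.2 Related Literature

**Learning indices.** Duff (1995) applied Q-learning to the restart formulation of Katehakis and Veinott (1987). Avrachenkov and Borkar (2022) and Dhankhar et al. (2024) prove asymptotic convergence of tabular two-time-scale methods, and Gast et al. (2021) give tabular regret bounds. Xiong and Li (2023) give a finite time analysis for Whittle indices in which a neural network represents the Q-function, while the index remains a separate scalar for each state. Nakhleh et al. (2021) parameterize the index directly, without a global convergence guarantee. Closest to our modeling assumption is the work of Atsidakou et al. (2024) on linear reservation values in Pandora's box. There, an arm reveals everything in one step and the equation for the index is not recursive. To our knowledge, ours is the first convergence guarantee for approximating the index of a general Markovian arm with arbitrary features.

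**Function approximation for prediction and stopping.** Tsitsiklis and Van Roy (1997, 1999) analyzed TD, and Q-learning for optimal stopping, through contractions in a weighted norm. See van der Laan and Kallus (2026) for discounted occupancy weights. Bhandari et al. (2018) proved finite time bounds for both algorithms. We use their method of lower bounding the drift and then arguing as for stochastic gradient descent, as well as their comparison with lagged iterates.

These results can be applied to the stopping problem with a charge $\lambda$ per pull, but the features must then fit the value functions for all $\lambda$. This can be far more demanding than fitting the index. If every state is absorbing and the rewards $r(s)$ are distinct and positive, the index is the single feature $r$. The value functions $H(r-\lambda)_+$ span a space with one dimension per state.

**Representations of the index.** The role of running minima of the index is classical (Whittle, 1980; Mandelbaum, 1986; Weber, 1992; El Karoui and Karatzas, 1993; Bank and El Karoui, 2004). Our fixed point equation is a rearrangement of that representation. The new ingredient is its mean-square contraction property.

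## 2 Problem formulation

**Arms and indices.** An arm has a countable state space $\mathcal S$. Pulling it in state $s_t$ produces a reward $R_t\in[0,1]$ and a next state $s_{t+1}$, whose joint law depends only on $s_t$. Let $P$ be the transition kernel and $r(s)$ the mean reward. Both are unknown. For $\gamma\in(0,1)$, the Gittins index is
$$G^*(s)=\sup_{\tau\ge1}\frac{\mathbb E_s\sum_{t<\tau}\gamma^tR_t}{\mathbb E_s\sum_{t<\tau}\gamma^t}\in[0,1],$$
where $\tau$ ranges over stopping times. Different kinds of arms can be treated together by taking the union of their state spaces.

**Episodes and norms.** Throughout, $N\ge1$ is independent of the arm and satisfies $\mathbb P(N>t)=\gamma^t$, so $\mathbb EN=H$. An episode consists of the first $N$ pulls. An initial distribution $\nu$ determines the discounted occupancy measure
$$\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t,\qquad\text{which satisfies}\qquad \mu(I-\gamma P)=(1-\gamma)\nu. \tag{1}$$
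If $\nu$ is stationary then $\mu=\nu$, but transient arms are allowed. We write $\mu(f)$ for the mean of $f$, $\langle f,f'\rangle=\mu(ff')$ and $\|f\|_\mu^2=\mu(f^2)$.

**Index approximation.** Let $G_\theta(s)=\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|_2\le1$. The parameter lies in a closed convex set $\Theta$ containing $0$. The approximation error is
$$\epsilon=\inf_{\theta\in\Theta}\|G_\theta-G^*\|_\mu.$$
Let $\omega$ be the least eigenvalue of $\mu(\phi\phi^\top)$. We need $\omega>0$ only for statements about the parameter vector itself.

## 3 Temporal difference learning for the index

For a bounded function $G$ on $\mathcal S$, define
$$(\mathcal CG)(s)=\mathbb E_s\max\Big\{G(s_0),\ \min_{1\le t\le N}G(s_t)\Big\},\qquad \mathcal TG=(1-\gamma)r+\gamma\,\mathcal CG.$$
The rescaled residual is $BG=H(G-\mathcal TG)$. The following consequence of the classical theory is proved in Appendix A.

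**Lemma 1.** *The index $G^*$ is the unique bounded fixed point of $\mathcal T$. Moreover,*
$$(1-\gamma)\,\mathbb E_s\sum_{t\ge0}\gamma^tR_t=\mathbb E_s\min_{0\le t<N}G^*(s_t). \tag{2}$$

By (2), the sum of the running minima of the index over an episode has the same mean as the sum of the rewards. Our algorithm uses this sum where ordinary TD uses a value estimate.

> **Algorithm 1: Index TD.** Set $\theta_0=0$. For $k=0,1,\dots$:
> 1. Observe an episode $(s_i,R_i)_{0\le i<N}$ and put $g_i=G_{\theta_k}(s_i)$.
> 2. Compute $S_i=\sum_{j=i}^{N-1}\min_{i\le t\le j}g_t$ for $i<N$, and put $S_N=0$.
> 3. Compute $h_k=(1-\gamma)\sum_{i<N}(R_i+S_{i+1}-S_i)\,\phi(s_i)$.
> 4. Set $\theta_{k+1}=\Pi_\Theta(\theta_k+\alpha_kh_k)$, where $\Pi_\Theta$ is Euclidean projection.

Let $i'$ be the first index after $i$ with $g_{i'}\le g_i$, or $N$ if there is none. Then $S_i=(i'-i)g_i+S_{i'}$. One backward pass with a stack therefore performs Step 2 in time $O(N)$.

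Write $h(\theta)$ for the direction in Step 3 at parameter $\theta$, and $\bar h(\theta)$ for its mean when $s_0\sim\nu$.

**Lemma 2.** *We have $\bar h(\theta)=-\mu(\phi\,BG_\theta)$ and $\mathbb E\|h(\theta)\|_2^2\le2(1+3\|G_\theta\|_\infty)^2$.*

*Proof.* Continue the path beyond $N$. For $i<j$ define
$$w_{ij}=\Big(\min_{i<t\le j}g_t-g_i\Big)_+=\min_{i<t\le j}g_t-\min_{i\le t\le j}g_t.$$
Then $S_{i+1}-S_i=-g_i+\sum_{j=i+1}^{N-1}w_{ij}$, and so
$$h(\theta)=(1-\gamma)\sum_{j<N}c_j,\qquad c_j=(R_j-g_j)\phi(s_j)+\sum_{i<j}w_{ij}\phi(s_i). \tag{3}$$
The $c_j$ do not depend on $N$. The weights telescope:
$$\sum_{i<j}w_{ij}=g_j-\min_{0\le t\le j}g_t\le2\|G_\theta\|_\infty. \tag{4}$$
Hence $\|c_j\|_2\le1+3\|G_\theta\|_\infty$. The second claim follows from $\mathbb EN^2\le2H^2$.

For the first claim, put $\bar w(s)=\sum_{j\ge1}\gamma^j\,\mathbb E_sw_{0j}$. The definitions give
$$0\le\bar w=\gamma H(\mathcal CG_\theta-G_\theta)=G_\theta-r-BG_\theta. \tag{5}$$
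By the Markov property, every bounded $f$ satisfies
$$(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E\sum_{i<j}w_{ij}f(s_i)=\mu(\bar wf). \tag{6}$$
Thus $\bar h(\theta)=(1-\gamma)\sum_j\gamma^j\,\mathbb Ec_j=\mu\big(\phi\,(r-G_\theta+\bar w)\big)$, and (5) finishes the proof. ∎

## 4 Outline of analysis

The operator $\mathcal T$ is plainly a contraction in the supremum norm. That is not enough for function approximation, because least-squares projection can expand this norm. In mean square, the difficulty is that an error at one state can determine the running minimum seen from about $H$ earlier states. We show that the outer maximum in $\mathcal C$ compensates for this.

- **Noiseless case.** Section 5 proves the contraction and characterizes the limit point.
- **Sampled episodes.** Section 6 gives finite time bounds, allowing initial states to be chosen adaptively.
- **One trajectory.** Section 7 removes the need for restarts.
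- **Control.** Section 8 converts the error bounds into policy guarantees.
- **Optimality.** Section 9 gives the lower bounds.

## 5 Analysis of mean-path Index TD

### 5.1 Key properties of the index operator

Our first result is a conservation law for the state at which $\mathcal C$ evaluates its argument. The use of conservation to prove nonexpansiveness has a precedent in Crandall and Tartar (1980).

**Lemma 3 (Selection identity).** *Fix any total order on $\mathcal S$, and let $s_{[i,j]}$ be the least of $s_i,\dots,s_j$. Put $X=\max\{s_0,s_{[1,N]}\}$ and $Y=s_{[0,N-1]}$. For every bounded $f$,*
$$\gamma\,\mathbb E_\mu f(X)+(1-\gamma)\,\mathbb E_\nu f(Y)=\mu(f).$$

*Proof.* The larger of $s_0$ and $s_{[1,N]}$ is $X$, and the smaller is $s_{[0,N]}$. Therefore
$$f(X)=f(s_0)+f(s_{[1,N]})-f(s_{[0,N]}).$$
Let $F(s)=\mathbb E_sf(Y)$. The Markov property gives $\mathbb E_sf(s_{[1,N]})=(PF)(s)$. Given $N>1$, the variable $N-1$ has the law of $N$, so
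$$F(s)=(1-\gamma)f(s)+\gamma\,\mathbb E_sf(s_{[0,N]}).$$
Combining these facts yields $\gamma\,\mathbb E_sf(X)=f(s)-((I-\gamma P)F)(s)$. Integrate against $\mu$ and use (1). ∎

The term involving $Y$ will control policy performance. To keep track of it, define for bounded $G,G'$
$$z(u)=\min_{0\le t<N}\big[(1-u)G'(s_t)+uG(s_t)\big],\qquad W(G,G')=\mathbb E_\nu\int_0^1z'(u)^2\,du.$$

**Lemma 4 (Contraction).** *Let $e=G-G'$ and $y=BG-BG'$. Then:*

*(a)* $\|\mathcal TG-\mathcal TG'\|_\mu^2\le\gamma\|e\|_\mu^2-\gamma(1-\gamma)W(G,G')$.

*(b)* $2\langle y,e\rangle\ge\|e\|_\mu^2+\gamma W(G,G')+\|y\|_\mu^2/H$.

*(c)* $-\langle y,e^2\rangle\le2\|e\|_\infty\langle y,e\rangle$.

*Proof.* For $u\in[0,1]$, order the states by the value of $G^u=G'+ue$, breaking ties by a fixed enumeration. Let $X_u,Y_u$ be the corresponding selections.

Fix the path and $N$. Outside a finite set of values of $u$, two of the affine functions $u\mapsto G^u(s_t)$, $0\le t\le N$, agree only if they are identical. At all such $u$, the expression $\max\{G^u(s_0),\min_{1\le t\le N}G^u(s_t)\}$ has derivative $e(X_u)$, and $z'(u)=e(Y_u)$. Consequently,
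$$(\mathcal CG-\mathcal CG')(s)=\int_0^1\mathbb E_s\,e(X_u)\,du.$$
Let $b=\|e\|_\infty$, and let $\Psi$ be continuous and convex on $[-b,b]$. Jensen's inequality and Lemma 3, applied to $f=\Psi\circ e$ for each $u$, give
$$\gamma\,\mu\big(\Psi(\mathcal CG-\mathcal CG')\big)+(1-\gamma)\,\mathbb E_\nu\int_0^1\Psi(z'(u))\,du\le\mu(\Psi(e)). \tag{7}$$
Also,
$$\mathcal TG-\mathcal TG'=\gamma(\mathcal CG-\mathcal CG')=e-y/H.$$
Taking $\Psi(x)=x^2$ in (7) proves (a). Expanding $\|e-y/H\|_\mu^2$ in (a) and multiplying by $H$ proves (b).

For (c), take $\Psi(x)=bx^2+x^3/3$. This function is convex and nonnegative on $[-b,b]$ and vanishes at zero, so $\Psi(\gamma x)\le\gamma\Psi(x)$. The tangent inequality and (7) give
$$\mu(\Psi(e))-\langle y,\Psi'(e)\rangle/H\le\mu(\Psi(e-y/H))\le\mu(\Psi(e)).$$
Hence $\langle y,2be+e^2\rangle\ge0$. ∎

We measure the quality of an approximate index by
$$L(G)=\|G-G^*\|_\mu^2+\gamma W(G,G^*).$$
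Part (a) implies $(1-\gamma)W\le\|e\|_\mu^2$. Therefore
$$L(G)\ge\max\big\{\|G-G^*\|_\mu^2,\ W(G,G^*)\big\}. \tag{8}$$

The next lemma shows that the mean update moves toward any good parameter until $L$ is comparable to that parameter's error.

**Lemma 5 (Drift).** *For all $\theta,\vartheta\in\mathbb R^d$,*
$$2\,\bar h(\theta)^\top(\vartheta-\theta)\ge L(G_\theta)-H\|G_\vartheta-G^*\|_\mu^2.$$

*Proof.* Put $e=G_\theta-G^*$, $v=G_\vartheta-G^*$ and $y=BG_\theta$. Recall that $BG^*=0$. By Lemma 2 the left side equals $2\langle y,e-v\rangle$. By Lemma 4(b), this is at least
$$L(G_\theta)+\|y\|_\mu^2/H-2\|y\|_\mu\|v\|_\mu\ \ge\ L(G_\theta)-H\|v\|_\mu^2.\qquad∎$$

### 5.2 The limit point and the rate of convergence

Let $\Pi_\mu$ denote projection onto $\{G_\theta:\theta\in\Theta\}$ in $\|\cdot\|_\mu$. The following theorem allows $\Theta=\mathbb R^d$.

**Theorem 1.** *Suppose $\omega>0$. There is a unique $\theta^*\in\Theta$ with $G_{\theta^*}=\Pi_\mu\mathcal TG_{\theta^*}$, and*
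$$\|G_{\theta^*}-G^*\|_\mu^2\le L(G_{\theta^*})\le H\epsilon^2.$$
*The recursion $\theta_{k+1}=\Pi_\Theta(\theta_k+\bar h(\theta_k)/H)$ satisfies*
$$\|\theta_k-\theta^*\|_2^2\le(1-\omega/H)^k\|\theta_0-\theta^*\|_2^2.$$

*Proof.* By Lemma 4(a), $\Pi_\mu\mathcal T$ is a $\sqrt\gamma$-contraction of a closed set, so it has a unique fixed point. The optimality condition for the projection reads
$$\bar h(\theta^*)^\top(\vartheta-\theta^*)\le0\qquad\text{for all }\vartheta\in\Theta. \tag{9}$$
Together with Lemma 5, this gives the error bound.

Condition (9) also makes $\theta^*$ a fixed point of the recursion. Put $e=G_{\theta_k}-G_{\theta^*}$ and $y=BG_{\theta_k}-BG_{\theta^*}$. Since $\|\mu(\phi y)\|_2\le\|y\|_\mu$, Lemma 4(b) gives
$$\|\theta_{k+1}-\theta^*\|_2^2\le\|\theta_k-\theta^*\|_2^2-\frac{2\langle y,e\rangle}H+\frac{\|y\|_\mu^2}{H^2}\le\|\theta_k-\theta^*\|_2^2-\frac{\|e\|_\mu^2}H.$$
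Finally, $\|e\|_\mu^2\ge\omega\|\theta_k-\theta^*\|_2^2$. ∎

**Remark 1.** The constant $H$ is exact. Let the arm start in a state with reward $0$ and move to an absorbing state with reward $1$. Then $\mu=(1-\gamma,\gamma)$ and $G^*=(\gamma,1)$. With $\phi\equiv1$ and $\Theta=\mathbb R$, we have $\theta^*=\mu(r)=\gamma$. The squared error is $\gamma(1-\gamma)^2$, while $\epsilon^2=\gamma(1-\gamma)^3$.

## 6 Analysis for the episodic observation model

Assume now that
$$\|\theta\|_2\le D\quad\text{and}\quad\|G_\theta\|_\infty\le M\qquad\text{for all }\theta\in\Theta,$$
where $D>0$ and $M\ge1$. One may always take $M=\max\{1,D\}$. Lemma 2 then gives $\mathbb E\|h(\theta)\|_2^2\le32M^2$.

Lemmas 2–5 hold for every initial distribution. We may therefore let episode $k$ start from a law $\nu_k$ that depends arbitrarily on the past. Let $\mu_k$ and $L_k$ be the corresponding occupancy measure and loss, and define
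$$\mathcal L_K=\frac1K\sum_{k<K}\mathbb E\,L_k(G_{\theta_k}),\qquad \epsilon_K^2=\inf_{\vartheta\in\Theta}\frac1K\sum_{k<K}\mathbb E\|G_\vartheta-G^*\|_{\mu_k}^2.$$
For i.i.d. episodes, $\epsilon_K=\epsilon$, and the average $\bar\theta_K=K^{-1}\sum_{k<K}\theta_k$ satisfies $\mathbb E\|G_{\bar\theta_K}-G^*\|_\mu^2\le\mathcal L_K$.

Part (a) below is dimension-free and keeps the exact constant of Theorem 1. Part (b) concerns the last iterate. Part (c) obtains a fast rate without dependence on $\omega$. For this part, Step 4 is replaced by the online Newton step of Hazan et al. (2007):
$$A_{k+1}=A_k+\beta h_kh_k^\top,\qquad\theta_{k+1}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_k-A_{k+1}^{-1}h_k\big\|_{A_{k+1}}. \tag{10}$$
Here $A_0=D^{-2}I$ and $\|x\|_A^2=x^\top Ax$. Each episode then requires one convex projection in $d$ variables.

**Theorem 2.**

*(a) With $\alpha_k=D/(M\sqrt{32K})$, Algorithm 1 satisfies*
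$$\mathcal L_K\le H\epsilon_K^2+\frac{12MD}{\sqrt K}.$$

*(b) With i.i.d. episodes, $\omega>0$ and $\alpha_k=2/(\omega(k+2))$, Algorithm 1 satisfies, for $K\ge1$,*
$$\mathbb E\|\theta_K-\theta^*\|_2^2\le\frac{128M^2}{\omega^2(K+1)}.$$

*(c) With update (10) and $\beta=1/(704M^2)$,*
$$\mathcal L_K\le9H\epsilon_K^2+\frac{4+2816\,M^2d\log(1+D^2K)}K.$$

Part (c) combines a second-order regret bound with a variance condition, as in Koolen et al. (2016). The next lemma supplies that condition with a constant that does not depend on $H$.

**Lemma 6.** *Let $\theta,\vartheta\in\Theta$ and $\zeta=h(\theta)^\top(\vartheta-\theta)$. With $\beta=1/(704M^2)$,*
$$\mathbb E[2\zeta-\beta\zeta^2]\ge\tfrac14L(G_\theta)-\tfrac94H\|G_\vartheta-G^*\|_\mu^2.$$

*Proof.* Take $e,v,y$ as in Lemma 5, and put $\mathcal E=\langle y,e\rangle$ and $\mathcal V=H\|v\|_\mu^2$. Lemma 4(b) gives $\|e\|_\mu^2\le L(G_\theta)\le2\mathcal E$ and $\|y\|_\mu^2\le2H\mathcal E$. In particular,
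$$\|y\|_\mu\|v\|_\mu\le\sqrt{2\mathcal E\mathcal V}\le\mathcal E/2+\mathcal V. \tag{11}$$
It follows that $\mathbb E\zeta=\mathcal E-\langle y,v\rangle\ge\mathcal E/2-\mathcal V$.

*Step 1: Average over the episode length.* Put $x_j=c_j^\top(\vartheta-\theta)$, with $c_j$ from (3). Given the infinite path, the mean of $\zeta^2$ is
$$(1-\gamma)^2\sum_{i,j}\gamma^{|i-j|/2}(\gamma^{i/2}x_i)(\gamma^{j/2}x_j)\le4(1-\gamma)\sum_j\gamma^jx_j^2.$$
The inequality holds because the symmetric matrix $(\gamma^{|i-j|/2})$ has row sums at most $(1+\sqrt\gamma)/(1-\sqrt\gamma)\le4H$.

*Step 2: Average over the path.* Let $f=v-e=G_\vartheta-G_\theta$. By Cauchy–Schwarz, (4) and $|R_j-g_j|\le2M$,
$$x_j^2\le4M\Big(2Mf(s_j)^2+\sum_{i<j}w_{ij}f(s_i)^2\Big).$$
Equation (5) implies $0\le2M+\bar w\le3M-y$. Using (6), we obtain
$$\mathbb E\zeta^2\le16M\,\mu\big((2M+\bar w)f^2\big)\le32M\,\mu\big((3M-y)(e^2+v^2)\big).$$

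*Step 3: Compare with the mean.* Both $|e|$ and $|v|$ are at most $2M$. Lemma 4(c) gives
$$\mu\big((3M-y)e^2\big)\le6M\mathcal E+4M\mathcal E.$$
By (11),
$$\mu\big((3M-y)v^2\big)\le3M\mathcal V+2M(\mathcal E/2+\mathcal V).$$
Hence $\mathbb E\zeta^2\le M^2(352\,\mathcal E+160\,\mathcal V)$, and $\mathbb E[2\zeta-\beta\zeta^2]\ge\mathcal E/2-9\mathcal V/4$. Now use $\mathcal E\ge L(G_\theta)/2$. ∎

*Proof of Theorem 2.* Each lemma is applied conditionally on the history before episode $k$.

**Part (a).** Fix $\vartheta\in\Theta$. Nonexpansiveness of the projection and Lemma 5 give
$$\mathbb E\|\theta_{k+1}-\vartheta\|_2^2\le\mathbb E\|\theta_k-\vartheta\|_2^2-\alpha\,\mathbb E\big[L_k(G_{\theta_k})-H\|G_\vartheta-G^*\|_{\mu_k}^2\big]+32\alpha^2M^2.$$
Summing over $k$ and optimizing over $\vartheta$ yields $\mathcal L_K\le H\epsilon_K^2+D^2/(\alpha K)+32\alpha M^2$. Substitute the step-size.

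**Part (b).** By (9) and Lemma 4(b), every $\theta\in\Theta$ satisfies
$$2\bar h(\theta)^\top(\theta^*-\theta)\ge2\big(\bar h(\theta)-\bar h(\theta^*)\big)^\top(\theta^*-\theta)\ge\omega\|\theta-\theta^*\|_2^2. \tag{12}$$
Thus $\Delta_k=\mathbb E\|\theta_k-\theta^*\|_2^2$ obeys $\Delta_{k+1}\le(1-\alpha_k\omega)\Delta_k+32\alpha_k^2M^2$. Multiplying by $(k+1)(k+2)$ gives
$$(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+128M^2/\omega^2,$$
and the claim follows by summation.

**Part (c).** Fix $\vartheta\in\Theta$ and put $\zeta_k=h_k^\top(\vartheta-\theta_k)$. From (10),
$$\|\theta_{k+1}-\vartheta\|_{A_{k+1}}^2\le\|\theta_k-\vartheta\|_{A_k}^2+\beta\zeta_k^2-2\zeta_k+h_k^\top A_{k+1}^{-1}h_k.$$
The matrix determinant lemma gives
$$\beta h_k^\top A_{k+1}^{-1}h_k=1-\frac{\det A_k}{\det A_{k+1}}\le\log\frac{\det A_{k+1}}{\det A_k}.$$
Therefore
$$\sum_{k<K}(2\zeta_k-\beta\zeta_k^2)\le1+\frac d\beta\log\Big(1+\beta D^2\sum_{k<K}\|h_k\|_2^2\Big).$$
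By Jensen's inequality, the right side has mean at most $1+704M^2d\log(1+D^2K)$. Apply Lemma 6 to the left side and optimize over $\vartheta$. ∎

**Remark 2.** Convergence does not require the projection. Take $\Theta=\mathbb R^d$, i.i.d. episodes and $\omega>0$, and write $\delta_k=\|\theta_k-\theta^*\|_2^2$. By (12) and Lemma 2, the conditional mean of $\delta_{k+1}$ is at most $(1-\alpha_k\omega)\delta_k+C\alpha_k^2(1+\delta_k)$ for a constant $C$. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $\delta_k$ converges and $\sum\alpha_k\delta_k<\infty$. Hence $\theta_k\to\theta^*$.

## 7 Analysis for a single trajectory

If the arm cannot be restarted, cut its trajectory into consecutive segments whose lengths are independent copies of $N$. Theorem 2(a) and (c) apply directly, with $\nu_k$ the point mass at the first state of segment $k$. Mixing is needed only to express the error in a fixed norm.

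**Theorem 3.** *Suppose the trajectory starts from a stationary distribution $\pi$, and $\sup_sd_{\rm TV}(P^\ell(s,\cdot),\pi)\le1/K$ for some integer $\ell\ge1$. Define $\epsilon$ using $\mu=\pi$. With the step-size of Theorem 2(a),*
$$\Big(\mathbb E\|G_{\bar\theta_K}-G^*\|_\pi^2\Big)^{1/2}\le\Big(H\epsilon^2+\frac{12MD}{\sqrt K}\Big)^{1/2}+\frac{\ell D+2M\sqrt{\ell+1}}{\sqrt K}.$$

*Proof.* Stationarity gives $\mathbb E\mu_k=\pi$, so $\epsilon_K=\epsilon$. Put $e_k=G_{\theta_k}-G^*$, and note that $e_k^2\le4M^2$.

Condition on the history up to the first state $s$ of segment $k$. The conditional mean of $\mu_{k+\ell}$ is a mixture of the laws $P^t(s,\cdot)$ with $t\ge\ell$, so it is within $1/K$ of $\pi$ in total variation. Using convexity, and bounding the last $\ell$ terms by $4M^2$ each,
$$\mathbb E\|G_{\bar\theta_K}-G^*\|_\pi^2\le\frac1K\sum_{k<K-\ell}\mathbb E\|e_k\|_{\mu_{k+\ell}}^2+\frac{4M^2(\ell+1)}K.$$
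Next, $\|e_k-e_{k+\ell}\|_\infty\le\|\theta_k-\theta_{k+\ell}\|_2$, whose root mean square is at most $\ell\alpha\sqrt{32}\,M=\ell D/\sqrt K$. Take square roots, replace $e_k$ by $e_{k+\ell}$ using Minkowski's inequality, and apply Theorem 2(a). ∎

## 8 Extension: from approximate indices to policies

Consider $n\ge2$ independent arms with initial laws $\nu^1,\dots,\nu^n$. One arm is pulled at each time, and the others do not move. A policy is scored by $(1-\gamma)$ times its expected discounted reward. Let $J^*$ be the best score.

Given a bounded function $G$ and $\rho>0$, draw independent offsets $U_a$ uniformly from $[0,\rho]$, once at the start. Always pull the arm with the largest $G(s^a)+U_a$, and call the score $J(G,\rho)$. The offsets make it unlikely that a small error causes the policy to abandon an arm after investing in it.

**Theorem 4.** *Let $L$ be defined using $\nu=n^{-1}\sum_a\nu^a$. Then*
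$$J^*-J(G,\rho)\le\frac{3\rho}2+\frac{nL(G)}\rho.$$

To apply the theorem, train on i.i.d. episodes from $\nu$ and return an iterate chosen uniformly at random. If $\mathcal L_K\le\eta$, the choice $\rho=\sqrt{2n\eta/3}$ gives expected suboptimality at most $\sqrt{6n\eta}$. When $\epsilon=0$, Theorem 2(c) therefore reaches suboptimality $\delta$ from $\tilde O(M^2nd/\delta^2)$ episodes.

We need one deterministic inequality. For real sequences $(g_t)_{t<N}$ and $(g_t^*)_{t<N}$, put
$$Z=\min_tg_t,\qquad Z^*=\min_tg_t^*,\qquad z(u)=\min_t\,[(1-u)g_t^*+ug_t].$$
For $\lambda\ge Z$, let $\tau(\lambda)$ be the first $t$ with $g_t\le\lambda$, and set
$$\xi(\lambda)=\min_{\tau(\lambda)\le t<N}g_t^*-Z^*\ge0.$$
For $\lambda<Z$, set $\xi(\lambda)=0$.

**Lemma 7.** $\displaystyle (Z-Z^*)^2+\int_{\mathbb R}\xi(\lambda)\,d\lambda\le\int_0^1z'(u)^2\,du.$

*Proof.* The function $\psi(u)=z(u)-(1-u)Z^*-uZ$ is concave, piecewise affine and zero at both endpoints. Hence $\int z'^2=(Z-Z^*)^2+\int\psi'^2$.

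Write its successive pieces as $(1-u)p_j+uq_j$ for $j=0,\dots,m$. Each pair $(p_j,q_j)$ equals $(g_t^*-Z^*,\,g_t-Z)$ for some $t$, so both entries are nonnegative. Also $p_0=q_m=0$.

Let $u_j$ be the point where pieces $j-1$ and $j$ meet, and let $\kappa_j>0$ be the drop in slope there. Evaluating both pieces at $u=1$ gives $q_{j-1}-q_j=(1-u_j)\kappa_j$. Integration by parts yields
$$\int_0^1\psi'^2=\sum_{j=1}^m\kappa_j\psi(u_j)\ge\sum_{j=1}^m\kappa_j(1-u_j)p_j=\sum_{j=1}^mp_j(q_{j-1}-q_j).$$
If $x\ge q_j$, the time associated with piece $j$ is at least $\tau(Z+x)$, so $\xi(Z+x)\le p_j$. Apply this on each interval $[q_j,q_{j-1})$ and on $[q_0,\infty)$. The last sum is then at least $\int\xi$. ∎

*Proof of Theorem 4.* Generate an infinite path $(s_i^a,R_i^a)_{i\ge0}$ for each arm, indexed by its own number of pulls. Draw independent copies $N_a$ of $N$. Define $Z_a,Z_a^*,\xi_a$ as above from the values of $G$ and $G^*$ at the first $N_a$ states. In this notation, the formula of Whittle (1980) for the optimal value is
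$$J^*=1-\int_0^1\prod_a\mathbb P(Z_a^*\le\lambda)\,d\lambda=\mathbb E\max_aZ_a^*. \tag{13}$$

*Step 1: Reduce to stopping problems.* Since $\mathcal S$ is countable, there are almost surely no ties between arms. Put $\underline g_i^a=\min_{t\le i}G(s_t^a)$.

Suppose $c\ne a$ and $\underline g_j^c+U_c>\underline g_i^a+U_a$. Arm $a$ cannot leave a state attaining $\underline g_i^a$ while arm $c$ is at a position at most $j$. So pull $i$ of arm $a$ cannot occur until pull $j$ of arm $c$ has occurred. The same holds with the roles reversed. Consequently, pull $i$ of arm $a$ takes place at time
$$T_i^a=i+\sum_{c\ne a}\#\{j:\underline g_j^c+U_c>\underline g_i^a+U_a\},$$
where an infinite value means that it never takes place.

Set $\Lambda_a=\max_{c\ne a}(Z_c+U_c)-U_a$. Averaging over the $N_c$ gives
$$\gamma^{T_i^a}=\gamma^i\,\mathbb P\big(\Lambda_a<\underline g_i^a\mid\text{paths, offsets}\big).$$
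With $\tau_a(\lambda)=\inf\{i:G(s_i^a)\le\lambda\}$, we conclude that
$$J(G,\rho)=\sum_a(1-\gamma)\,\mathbb E\sum_{i<\tau_a(\Lambda_a)}\gamma^iR_i^a.$$
The variable $\Lambda_a$ is independent of the path of arm $a$ and of $N_a$. It has a density bounded by $1/\rho$.

*Step 2: Evaluate each stopping rule.* Fix $\lambda$. Apply (2) at time zero and, by the strong Markov property, at time $\tau_a(\lambda)$. This gives
$$(1-\gamma)\,\mathbb E\sum_{i<\tau_a(\lambda)}\gamma^iR_i^a=\mathbb EZ_a^*-\mathbb E\Big[\mathbf 1\{\tau_a(\lambda)<N_a\}\min_{\tau_a(\lambda)\le t<N_a}G^*(s_t^a)\Big].$$
Since $\tau_a(\lambda)<N_a$ exactly when $Z_a\le\lambda$, the right side equals $\mathbb E[Z_a^*\mathbf 1\{Z_a>\lambda\}]-\mathbb E\xi_a(\lambda)$.

Let $\hat a$ maximize $Z_a+U_a$. Then $Z_a>\Lambda_a$ exactly when $a=\hat a$. The density bound therefore implies
$$J(G,\rho)\ge\mathbb EZ_{\hat a}^*-\frac1\rho\sum_a\mathbb E\int\xi_a(\lambda)\,d\lambda.$$

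*Step 3: Combine.* By the definition of $\hat a$,
$$\max_aZ_a^*-Z_{\hat a}^*\le\rho+\Big(2\sum_a(Z_a-Z_a^*)^2\Big)^{1/2}\le\frac{3\rho}2+\frac1\rho\sum_a(Z_a-Z_a^*)^2.$$
Equation (13) and Lemma 7 now give $J^*-J(G,\rho)\le3\rho/2+nW(G,G^*)/\rho$, because $W$ is linear in the initial law. Inequality (8) completes the proof. ∎

## 9 Lower bounds

Both terms in Theorem 2(c) are necessary. Here a learner is any randomized procedure that receives $K$ i.i.d. episodes and returns a function $\hat G$, which need not be linear in the features.

**Theorem 5.**

*(a) Let $\gamma\ge1/2$ and $K\ge d\ge3$. Take $d$ states, indicator features and $\Theta=[0,1]^d$, so that $M=1$ and $\epsilon=0$. For every learner there is an arm and an initial law for which*
$$\mathbb E\|\hat G-G^*\|_\mu^2\ge2^{-14}\,\frac{d-2}K.$$

*(b) Fix $\gamma$, and take $\phi\equiv1$ and $\Theta=[0,1]$. Suppose a learner satisfies*
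$$\mathbb E\|\hat G-G^*\|_\mu^2\le C\epsilon^2+\eta_K$$
*for all finite arms and initial laws, where $C$ and $\eta_K\to0$ do not depend on the instance. Then $C\ge(2-\gamma)^2H/4$.*

The proof is in Appendix B. Part (b) hides information in states that are never revisited, a device also used by Mou et al. (2023) for linear fixed point equations. It separates index estimation from policy evaluation, where regression on whole-episode returns converges to the best linear approximation.

## 10 Conclusions

The Gittins index can be approximated directly, by a TD method that converges for arbitrary features. A single identity, Lemma 3, accounts for the convergence, the approximation constant, the fast rate and the policy guarantee.

Some questions remain. Our data come from running arms freely, and we do not study regret during learning. We do not claim that the dependence on $n$ in Theorem 4 is optimal. Finally, Theorem 5(b) concerns episodic data. A simulator that can be queried repeatedly at one state might allow a smaller approximation constant.

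## Appendix A: Proof of Lemma 1

For a charge $\lambda$, let
$$V_\lambda(s)=\sup_{\tau\ge0}\mathbb E_s\sum_{t<\tau}\gamma^t(R_t-\lambda),$$
and let $Q_\lambda(s)$ be the same supremum over $\tau\ge1$. Discounted dynamic programming gives $Q_\lambda=r-\lambda+\gamma PV_\lambda$, and it is optimal to stop at the first state with $Q_\lambda\le0$.

By the definition of the index, $Q_\lambda(s)>0$ exactly when $G^*(s)>\lambda$. Continuity in $\lambda$ then gives $Q_{G^*(s)}(s)=0$. It also follows that $\tau^*=\inf\{t:G^*(s_t)\le\lambda\}$ attains $V_\lambda$.

As a supremum of affine functions, $V_\lambda(s)$ is convex in $\lambda$. The optimal rule provides the subgradient
$$-\mathbb E_s\sum_{t<\tau^*}\gamma^t=-H\,\mathbb P_s(Z^*>\lambda),\qquad Z^*=\min_{0\le t<N}G^*(s_t).$$
Since $V_1=0$, integration yields $V_\lambda(s)=H\,\mathbb E_s(Z^*-\lambda)_+$. Rewards are nonnegative, so the case $\lambda=0$ is (2).

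Substituting this formula into $Q_{G^*(s)}(s)=0$ gives
$$G^*(s)=r(s)+\gamma H\,\mathbb E_s\Big(\min_{1\le t\le N}G^*(s_t)-G^*(s)\Big)_+,$$
which rearranges to $G^*=\mathcal TG^*$. The fixed point is unique because $\mathcal T$ is a $\gamma$-contraction in the supremum norm. ∎

## Appendix B: Proof of Theorem 5

**Part (a).** Put $m=d-2$. There are two absorbing states, with rewards $1$ and $0$, and states $x_1,\dots,x_m$ with reward $0$. At $x_i$ the arm stays put with probability $\gamma$. Otherwise it exits, to the rewarding state with probability $p_i$ and to the other absorbing state with probability $1-p_i$. Let $\nu$ be uniform on the $x_i$. Then
$$\mu(x_i)=\frac1{m(1+\gamma)}\ge\frac1{2m},\qquad G^*(x_i)=\frac{\gamma p_i}{1+\gamma p_i},$$
where the second formula is checked by substitution in $G^*=\mathcal TG^*$.

Let each $p_i$ be $(1\pm\eta)/2$, with $\eta^2=m/(8K)$. Since $\gamma\ge1/2$, the two possible values of $G^*(x_i)$ differ by at least $\eta/8$.

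An episode contains at most one exit, and contains an exit from $x_i$ with probability at most $1/m$. For two instances that differ only in $p_i$, the chain rule bounds the Kullback–Leibler divergence between the laws of the data by
$$\frac Km\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4K\eta^2}m=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Any test between them thus has average error probability at least $1/4$. The mean-squared error at $x_i$, averaged over the pair, is therefore at least $(\eta/16)^2/4$. Averaging over all sign patterns and summing with weights $\mu(x_i)$ gives risk at least $\eta^2/2048=2^{-14}m/K$.

**Part (b).** Clipping cannot increase the error, so assume that $\hat G$ takes values in $[0,1]$. Take $m$ states, and let $\nu$ and every row of $P$ be uniform. Put $p=1/(2-\gamma)$ and consider two arms.

- In the first arm, rewards are independent Bernoulli$(p)$ variables. Its index is the constant $p$, and $\epsilon=0$.
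- In the second arm, labels $\sigma(s)$ are drawn once, independently from Bernoulli$(p)$, and the reward in state $s$ is always $\sigma(s)$. Let $\bar\sigma$ be their average. Substitution in $G^*=\mathcal TG^*$ shows that the index is $1$ where $\sigma=1$ and $\gamma\bar\sigma$ where $\sigma=0$.

Let $\Gamma$ equal $1$ with probability $p$ and $\gamma p$ otherwise. As $m\to\infty$, the index of the second arm at a uniform state converges in law to $\Gamma$, and $\mathbb E\epsilon^2\to\operatorname{Var}\Gamma$.

Fix $K$. With probability tending to one as $m\to\infty$, no state appears twice in the data. Labels at distinct states are independent Bernoulli$(p)$ variables. The two experiments can therefore be coupled so that the learner returns the same $\hat G$ with probability tending to one. The triangle inequality and the assumed guarantee give, in the limit,
$$\sqrt{\mathbb E(\Gamma-p)^2}\le\sqrt{C\operatorname{Var}\Gamma+\eta_K}+\sqrt{\eta_K}.$$
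For our choice of $p$, we have $|\Gamma-p|=p(1-\gamma)$ and $\operatorname{Var}\Gamma=4p^4(1-\gamma)^3$. Letting $K\to\infty$ yields
$$C\ge\frac1{4p^2(1-\gamma)}=\frac{(2-\gamma)^2H}4.\qquad∎$$
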